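# A Short Proof That $\int p^2$ Has No Pointwise Rate of Estimation over Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ritov and Bickel showed that, among densities on $[0,1]$ bounded by a constant $M>1$, there are compact sets of arbitrarily small diameter on which no estimator of $\int p^2$ converges at every point at a rate $n^{-\alpha}$, $\alpha>0$. We give a short proof using a random cosine series and Pythagoras' theorem. For any sequence of estimators it yields one density at which, for all $\alpha>0$, the probability of an error of at least $n^{-\alpha}$ has upper limit 1. Their technical report prints the conclusion with a lower limit, although its argument concerns the upper limit. We show that the printed form is true for $\alpha>1$ and false for $0<\alpha\le 1$.

*Running head:* No pointwise rate for $\int p^2$

*AMS Subject Classification:* 62G20, 62G05

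*Key Words and Phrases:* Quadratic functional, Pointwise lower bound, Random cosine series.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with common law $P$ in

$$\mathbf P=\{P \text{ on } [0,1] : P \text{ has a Lebesgue density } p\le M\}.$$

We assume $M>1$, since otherwise $\mathbf P$ has at most one member. The parameter is

$$\theta(P)=\int_0^1p^2(x)\,dx,$$

and an estimator $\hat\theta_n$ is any real measurable function of the sample. We identify laws with their densities, and also write $P$ for the law of the sample. The variational distance is $\int|p-q|$.

The information bound for $\theta$ is $4\operatorname{Var}_P\,p(X_1)$, which is finite; see Pfanzagl (1982). It is attained when $p$ is smooth enough; see Bickel and Ritov (1988) and Laurent (1996). Ritov and Bickel (1988, 1990), hereafter RB, found that without smoothness no polynomial rate holds at every point, even on a small compact subset of $\mathbf P$. This is their Theorem 1. Our references to their statements are to the 1988 technical report. Slow convergence at a fixed distribution is also known in other problems; see Devroye (1983) and Antos and Kontoyiannis (2001).

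RB's proof, the only one we know, attaches $2^k$ random signs to the dyadic cells of each level $k$. It restricts attention to samples with no two observations in the same fine cell, computes the posterior for such samples, and bounds both tails of the part of $\theta$ that remains unknown. Here each level carries one random amplitude and one random frequency. An inner product calculation then suffices, with no exceptional samples and no posterior.

In Section 2 we prove the theorem, with a stronger conclusion. In Section 3 we show that the lower limit printed in RB's statement has to be read as an upper limit when $\alpha\le1$. RB's results on the partial linear model and on unions of parametric models are not treated.

## 2. No rate is attainable.

Our main result is

**Theorem 1:** *Let $M>1$ and $\varepsilon>0$. There is a set $\mathbf P_0\subset\mathbf P$, compact and of diameter less than $\varepsilon$ in variational distance, with the following property. For every sequence of estimators $\hat\theta_n$ there is a single $P\in\mathbf P_0$ at which the error probabilities*

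$$e_n(\alpha)=P\big[\,|\hat\theta_n-\theta(P)|\ge n^{-\alpha}\big]$$

*satisfy*

$$\limsup_n\, e_n(\alpha)=1\qquad\text{for all }\alpha>0, \tag{2.1}$$

$$\lim_N\, N^{-1}\sum_{n=1}^N e_n(\alpha)=1\qquad\text{for all }\alpha>0, \tag{2.2}$$

$$\lim_n\, e_n(\alpha)=1\qquad\text{for all }\alpha>1. \tag{2.3}$$

In particular, $n^{\alpha}(\hat\theta_n-\theta(P))$ is not bounded in probability at this $P$ for any $\alpha>0$, since otherwise $e_n(\alpha/2)\to0$.

To see the source of the difficulty, add to a density a cosine wave whose frequency does not already occur in it. The change in $\theta$ depends on the amplitude of the wave and not on its frequency. If the frequency is drawn from a long enough list, a sample of size $n$ can hardly reveal that the wave is there, and so cannot measure its amplitude. Infinitely many waves serve all sample sizes at once. This leads to

**Theorem 2:** *Let $M>1$, $0<\delta\le\min(1,M-1)$, and $1\le b_n\to\infty$. There are a compact $\mathbf P_0\subset\mathbf P$ of diameter at most $2\delta$ and a prior $\Pi$ on $\mathbf P_0$ such that, for every $n$, every $a>0$ and every estimator $\hat\theta_n$,*

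$$\int P\big[\,|\hat\theta_n-\theta(P)|<a\big]\,\Pi(dP)\ \le\ 16\,\delta^{-2}b_n\,a+2^{-n/2}. \tag{2.4}$$

From RB we keep the use of an infinite random orthogonal series as a prior, and the passage from its Bayes risk to a fixed $P$. Bounding the second moment of a mixture of alternatives is a standard device; see Ingster and Suslina (2003) and, for quadratic functionals, Cai and Low (2006). Inequality (2.7) below is an elementary instance of the principle in Janssen (2000) that a test has appreciable power in only finitely many orthogonal directions. The simplification comes from combining this principle with a continuously distributed amplitude, so that a single term of the series gives the whole bound.

**Proof of Theorem 2:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm under Lebesgue measure, on $[0,1]$ or $[0,1]^n$.

*The prior.* Define $k(n)\ge1$ by $4^{k(n)-1}\le b_n<4^{k(n)}$. Each value is taken by $k(n)$ only finitely often. We can therefore choose disjoint, nonempty, finite sets $B_1,B_2,\dots$ of positive integers with $|B_{k(n)}|\ge4^n$ for all $n$. Let $U_k$ be uniform on $[0,1]$ and $J_k$ uniform on $B_k$, all independent, and let $\Pi$ be the law of

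$$p(x)=1+\delta\sum_{k=1}^\infty 2^{-k}\sqrt{U_k}\,\cos(2\pi J_kx). \tag{2.5}$$

Since $\int p=1$ and $|p-1|\le\delta$, this is a density in $\mathbf P$, and $\|p\|^2=1+\|p-1\|^2\le2$. The series converges uniformly in all its variables, so it maps the compact space $\prod_k([0,1]\times B_k)$ continuously into $C[0,1]$. Its range $\mathbf P_0$ is therefore compact and has diameter at most $2\delta$, in the uniform norm and hence in variational distance.

Fix $n$, put $k=k(n)$, and condition on all $(U_l,J_l)$ with $l\ne k$. It suffices to prove (2.4) conditionally. Let $q$ be the density (2.5) with its $k$th term deleted, and let $p_{uj}$ be the density obtained when $U_k=u$ and $J_k=j$. No frequency in $B_k$ occurs in $q$. Hence, for $i,j\in B_k$ and with $c=\delta^24^{-k}/2$,

$$\langle p_{uj},q\rangle=\|q\|^2,\qquad \langle p_{ui},p_{uj}\rangle=\|q\|^2+cu\,1(i=j). \tag{2.6}$$

In particular $\theta(P_{uj})=\|q\|^2+cu$. So for every $j$ the event in (2.4) is

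$$A_u=\big\{x\in[0,1]^n:\ \big|\hat\theta_n(x)-\|q\|^2-cu\big|<a\big\}.$$

*Averaging over the frequency.* Fix $u$. Write $f^{\otimes n}(x)=f(x_1)\cdots f(x_n)$ and put $D_j=p_{uj}^{\otimes n}-q^{\otimes n}$. Since $\langle f^{\otimes n},g^{\otimes n}\rangle=\langle f,g\rangle^n$, (2.6) gives

$$\langle D_i,D_j\rangle=\langle p_{ui},p_{uj}\rangle^n-\|q\|^{2n}.$$

This is $0$ for $i\ne j$ and at most $2^n$ for $i=j$. By the Cauchy–Schwarz inequality and Pythagoras' theorem,

$$\frac1{|B_k|}\sum_{j\in B_k}P_{uj}(A_u)-Q(A_u)=\Big\langle 1_{A_u},\frac1{|B_k|}\sum_{j\in B_k}D_j\Big\rangle\le\Big(\frac{2^n}{|B_k|}\Big)^{1/2}\le2^{-n/2}, \tag{2.7}$$

where $Q$ is the law of a sample from $q$.

*Averaging over the amplitude.* For each $x$, the values of $u$ with $x\in A_u$ lie in an interval of length $2a/c$. Since $Q$ does not depend on $u$, Fubini's theorem gives

$$\int_0^1Q(A_u)\,du\le\frac{2a}{c}=4^{k+1}\delta^{-2}a\le16\,\delta^{-2}b_n\,a.$$

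Integrating (2.7) over $u$ now yields (2.4). □

**Proof of Theorem 1:** Apply Theorem 2 with $\delta=\min(1,M-1,\varepsilon/3)$ and $b_n=1+\log n$. Given the estimators, put $s_n(P,\alpha)=P[\,|\hat\theta_n-\theta(P)|<n^{-\alpha}]$. By (2.4),

$$\int s_n(P,\alpha)\,\Pi(dP)\le16\,\delta^{-2}(1+\log n)\,n^{-\alpha}+2^{-n/2}.$$

Thus the series

$$\sum_n n^{-1}s_n(P,\alpha)\quad(\alpha>0),\qquad\qquad\sum_n s_n(P,\alpha)\quad(\alpha>1)$$

have finite $\Pi$-integrals. For $\Pi$-almost every $P$ they converge for all rational $\alpha$ in the indicated ranges. They then converge for all $\alpha$ in those ranges, because $s_n$ is nonincreasing in $\alpha$.

Fix such a $P$. Since $\sum n^{-1}=\infty$, the first series gives $\liminf_n s_n=0$, which is (2.1). By Kronecker's lemma it also gives $N^{-1}\sum_{n\le N}s_n\to0$, which is (2.2). The second series gives (2.3). □

**Note:** 1) Polynomial rates play no special role. Given any positive $a_n\to0$, take $b_n=1+a_n^{-1/2}$ and $a=a_n$. The right side of (2.4) tends to 0, so for every sequence of estimators

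$$\sup_{P\in\mathbf P_0}P\big[\,|\hat\theta_n-\theta(P)|\ge a_n\big]\to1.$$

This is RB's Theorem 2, with $\mathbf P_0$ depending on $(a_n)$ as it does in their construction. Moreover, Fatou's lemma gives $\limsup_nP[\,|\hat\theta_n-\theta(P)|\ge a_n]=1$ for $\Pi$-almost every fixed $P$.

2) With $b_n=1+\log n$, (2.4) gives RB's Bayes risk bound, their (2.6), with 1 in place of $1/4$.

3) The members of $\mathbf P_0$ are continuous densities, and $\mathbf P_0$ is compact even in the uniform norm.

## 3. The lower limit fails for $\alpha\le1$.

The conclusion of RB's Theorem 1 is printed as $\liminf_n e_n(\alpha)>0$. Their argument derives a contradiction from the assumption that $e_n(\alpha)\to0$ for every $P\in\mathbf P_0$. What it addresses is therefore $\limsup_n e_n(\alpha)>0$, and this is all that their conclusion about rates requires.

For $\alpha>1$ the printed form follows from (2.3). For the remaining $\alpha$ it is false for every choice of $\mathbf P_0$, because an estimator can ignore the data and sweep repeatedly through the possible values of $\theta$.

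**Theorem 3:** *There is a sequence of constants $\hat\theta_n$ such that, for every $P\in\mathbf P$ and every $0<\alpha\le1$, we have $e_n(\alpha)=0$ for infinitely many $n$.*

**Proof:** Let $H_0=0$ and $H_n=1+\frac12+\dots+\frac1n$. Let $\hat\theta_n\in[0,M+1)$ be the remainder of $H_n$ modulo $M+1$. Fix $P\in\mathbf P$ and note that $1\le\theta=\theta(P)\le M$. For an integer $m\ge1$, let $n$ be the first index with $H_n\ge m(M+1)+\theta$. Then

$$\theta\le H_n-m(M+1)<\theta+n^{-1}\le M+1.$$

Hence $\hat\theta_n=H_n-m(M+1)$ and $|\hat\theta_n-\theta|<n^{-1}\le n^{-\alpha}$. These indices $n$ tend to infinity with $m$. □

Theorems 1 and 3 together settle the printed statement for every $\alpha>0$. Where the lower limit fails, (2.2) takes its place: for each $\alpha>0$ and $\eta>0$, we have $e_n(\alpha)>1-\eta$ for all sample sizes outside a set of asymptotic density zero.

## References

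Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Structures Algorithms*, **19**, 163-193.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, **50**, 381-393.

Cai, T.T. and Low, M.G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.*, **34**, 2298-2325.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. verw. Gebiete*, **62**, 475-483.

Ingster, Yu.I. and Suslina, I.A. (2003). Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Lecture Notes in Statistics **169**. Springer.

Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.*, **28**, 239-253.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.*, **24**, 659-681.

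Pfanzagl, J. (1982). Contributions to a General Asymptotic Statistical Theory. Lecture Notes in Statistics **13**. Springer.

Ritov, Y. and Bickel, P.J. (1988). Achieving information bounds in non and semiparametric models. *Tech. Report* No. 116 (1987, revised August 1988), Dept. of Statistics, University of California, Berkeley.

Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.*, **18**, 925-938.
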